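# Euclidean projection onto a homogeneous cone is strongly semismooth only if the cone is symmetric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Euclidean projection onto a homogeneous convex cone is strongly semismooth if and only if the cone is symmetric. On a nonsymmetric homogeneous cone its order of semismoothness is at most $1/3$, and the Vinberg cone attains this value. Homogeneity alone still gives a first order expansion with remainder $O(\|h\|^{5/4})$ at every point, and the exponent $5/4$ is best possible. The order of semismoothness is at least $1/(8n)$ for homogeneous cones of dimension $n$, and can be as small as $O(n^{-1/2})$.

*Key words and phrases.* homogeneous cone; symmetric cone; Euclidean projection; semismooth; T-algebra.

## 1. Introduction

A cone is *homogeneous* if its linear automorphisms act transitively on its interior. It is *symmetric* if it is also self-dual for some inner product. Projections onto symmetric cones are strongly semismooth [10], which is the property behind the quadratic convergence of nonsmooth Newton methods [9]. Hien [6] showed that self-duality alone does not give this property: it fails for the self-dual power cone
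$$\{(x,y,z)\in\mathbb R_+\times\mathbb R_+\times\mathbb R^n:\ \|z\|\le x^py^{1-p}\},\qquad 0<p<1,\ p\ne\tfrac12 .$$
We keep the other half of the definition. Among homogeneous cones, does the regularity of the projection detect self-duality, and how much regularity remains without it?

Homogeneous cones are semialgebraic, so their projections are semismooth of some unspecified positive order at each point [2]. Kong, Tunçel and Xiu [8] described these projections through triangular factors. The closest work is that of Chen, Ma and Sun [3]. They constructed spectrahedral cones of dimension $2m+1$ whose projections have order at most $1/(2^m-1)$, and they asked whether projections onto homogeneous cones are always strongly semismooth [3, Question 1].

Our first result answers their question negatively for *every* nonsymmetric homogeneous cone. It is thus a converse to [10], and it comes with a gap: order greater than $1/3$ already forces symmetry. We then determine the best exponent in the first order expansion that is valid for all homogeneous cones. Finally, we show that the worst order of semismoothness of a homogeneous cone tends to zero with the dimension, but only polynomially, in contrast with the cones of [3].

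Section 2 collects the tools. The three theorems are proved in Section 3, and one algebraic fact is deferred to the appendix.

### 1.1. Notations

Cones are closed, convex and pointed, with nonempty interior in a Euclidean space. The dual of $K$ is $K^\sharp$, and the projection onto $K$ is $\Pi=\Pi_K$. We write $D_\Pi$ for the set where $\Pi$ is differentiable, $\mathbf J\Pi$ for its derivative and $\Pi'(z;h)$ for its directional derivative. The adjoint of a linear map $T$ is $T^\top$. Constants in $O(\cdot)$ depend only on the cone and the base point.

## 2. Preliminaries

### 2.1. Order of semismoothness

All cones below are semialgebraic, so $\Pi'(z;h)$ always exists. Put
$$R(z;h)=\|\Pi(z+h)-\Pi(z)-\Pi'(z;h)\|.$$

**Definition 2.1.** Let $0<\gamma\le1$. The projection is *$\gamma$-order semismooth* at $\bar z$ if
$$\Pi(z)-\Pi(\bar z)-\mathbf J\Pi(z)(z-\bar z)=O(\|z-\bar z\|^{1+\gamma})\quad\text{as } z\to\bar z,\ z\in D_\Pi. \tag{1}$$
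For $\gamma=1$ it is *strongly semismooth*. If no point is named, the property is required at every point.

Let $\mathcal C(K)=\{(x,s)\in K\times K^\sharp:\langle x,s\rangle=0\}$. By Moreau's theorem, $z\mapsto(\Pi(z),\Pi(z)-z)$ is a bijection onto $\mathcal C(K)$ with inverse $(x,s)\mapsto x-s$. Both of its components are nonexpansive. Since $\Pi$ is also the gradient of a convex function, each $V=\mathbf J\Pi(z)$ is self-adjoint with $0\preceq V\preceq \mathrm{Id}$.

**Proposition 2.1.** *Let $(\bar x,\bar s)\in\mathcal C(K)$ and $\bar z=\bar x-\bar s$.*

(i) *For $x\in K$ and $s\in K^\sharp$, we have $\|x-\Pi(x-s)\|^2\le\langle x,s\rangle$.*

(ii) *If (1) holds, then $R(\bar z;h)=O(\|h\|^{1+\gamma})$.*

(iii) *Let $\phi(x,s)=\langle\bar s,x\rangle-\langle\bar x,s\rangle$. Then (1) holds if and only if the Lipschitz constant of $\phi$ on the $\varepsilon$-neighbourhood of $(\bar x,\bar s)$ in $\mathcal C(K)$ is $O(\varepsilon^{1+\gamma})$.*

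*Proof.* (i) Let $(x',s')\in\mathcal C(K)$ satisfy $x'-s'=x-s$. Then $\|x-x'\|^2=\langle x-x',s-s'\rangle\le\langle x,s\rangle$.

(ii) For almost every small $h$, the map $t\mapsto(\Pi(\bar z+th)-\bar x)/t$ has derivative $O(t^{\gamma-1}\|h\|^{1+\gamma})$ almost everywhere on $(0,1]$. Integrate, and extend to all small $h$ by continuity.

(iii) In the coordinate $z=x-s$, the function $\phi$ equals $\langle\bar x,z\rangle-\langle\bar z,\Pi(z)\rangle$. Its gradient at $z\in D_\Pi$ is $\bar x-V\bar z$. Positive homogeneity gives $Vz=\Pi(z)$, so the left side of (1) is minus this gradient. □

The semismoothness part of the next proposition is a pointwise form of [3, Lemma 2.2].

**Proposition 2.2.** *Let $T$ be a linear isomorphism of Euclidean spaces. Each of the properties*

- *$\gamma$-order semismoothness,*
- *$R(\bar z;h)=O(\|h\|^{1+\gamma})$,*
- *$R(\bar z;th)=o(t^{1+\gamma})$ as $t\downarrow0$, for every $h$,*

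*passes from $\Pi_K$ at $\bar z=\bar x-\bar s$ to $\Pi_{TK}$ at $T\bar x-T^{-\top}\bar s$, and to $\Pi_{K^\sharp}$ at $-\bar z$.*

*Proof.* The claim for $K^\sharp$ follows from $\Pi_{K^\sharp}(-z)=\Pi_K(z)-z$. The linear map $(x,s)\mapsto(Tx,T^{-\top}s)$ carries $\mathcal C(K)$ onto $\mathcal C(TK)$ and preserves $\phi$. This settles the first property.

The vectors $d=(\Pi'(\bar z;h),\Pi'(\bar z;h)-h)$ form the tangent cone of $\mathcal C(K)$ at $(\bar x,\bar s)$. For any pair $(x,s)$, the quantity $\|x-\Pi(x-s)\|$ is comparable to its distance from $\mathcal C(K)$. Indeed, this quantity is Lipschitz and vanishes on $\mathcal C(K)$, and subtracting $x-\Pi(x-s)$ from both components gives a point of $\mathcal C(K)$. Hence $R(\bar z;h)$ is comparable to the distance from $(\bar x,\bar s)+d$ to $\mathcal C(K)$. This settles the other two properties. □

### 2.2. Homogeneous cones and their Euclidean projection

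We use Vinberg's T-algebras [11], as presented in [4, 5, 8] but with the order of the indices reversed.

A T-algebra of rank $r$ is a real algebra $\mathcal A=\bigoplus_{l,k=1}^r\mathcal A_{lk}$ of generalized matrices, not necessarily associative. It has $\mathcal A_{ll}=\mathbb Re_l$, a unit $e=\sum e_l$, and an involution $*$ with $\mathcal A_{lk}^*=\mathcal A_{kl}$. The inner product $\langle a,b\rangle=\operatorname{tr}(ab^*)$ satisfies
$$\langle ab,c\rangle=\langle a,cb^*\rangle=\langle b,a^*c\rangle.$$
The lower triangular part $\mathcal T=\bigoplus_{k\le l}\mathcal A_{lk}$ is associative, and $t(uu^*)=(tu)u^*$ for $t,u\in\mathcal T$. The elements of $\mathcal T$ with positive diagonal form a group $\mathcal T_{++}$. We need the following facts.

**(T1)** Up to linear isomorphism, the homogeneous cones are the cones $K=\{vv^*:v\in\mathcal T\}$ in $\{a\in\mathcal A:a=a^*\}$. Moreover, $\operatorname{int}K=\{gg^*:g\in\mathcal T_{++}\}$ and $K^\sharp=\{w^*w:w\in\mathcal T\}$. Reversing the order of the indices interchanges $K$ and $K^\sharp$.

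**(T2)** For $g\in\mathcal T$ there is a linear map $Q_g$, polynomial in $g$, with $Q_g(vv^*)=(gv)(gv)^*$ and $Q_g^\top(w^*w)=(wg)^*(wg)$.

**(T3)** Each $x\in K$ equals $vv^*$ for some $v\in\mathcal T$ with nonnegative diagonal in which every column with zero diagonal entry vanishes [5, §3.1] (see also [7]). The same holds for $K^\sharp$, with rows in place of columns.

As observed in [8], the axioms give
$$\langle vv^*,w^*w\rangle=\|wv\|^2\qquad(v,w\in\mathcal T). \tag{2}$$
In particular,
$$\|ab\|=\|a\|\,\|b\|\qquad(a\in\mathcal A_{lm},\ b\in\mathcal A_{mk},\ k\le m\le l). \tag{3}$$
By Proposition 2.2 we may always work in this model. For sets of indices $I,J$, put $e_I=\sum_{i\in I}e_i$ and $x_{IJ}=e_Ixe_J$.

**Proposition 2.3.** (i) *Every point of $\mathcal C(K)$ equals $(Q_ge_I,Q_g^{-\top}e_J)$ for some $g\in\mathcal T_{++}$ and disjoint sets $I,J$.*

(ii) *Let $I,J$ be disjoint, and let $B$ be the complement of $I\cup J$. Suppose $(x,s)=(vv^*,w^*w)\in\mathcal C(K)$ and $\|x-s-(e_I-e_J)\|=\varepsilon\le1$. Then $wv=0$, $\|x-e_I\|\le\varepsilon$, $\|s-e_J\|\le\varepsilon$, and*
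$$e_Iv,\ we_J=O(1),\qquad e_Bv,\ we_B=O(\varepsilon^{1/2}),\qquad e_Jv,\ we_I=O(\varepsilon). \tag{4}$$
*Consequently,*
$$x_{BJ},\ s_{BI}=O(\varepsilon^{3/2}),\qquad x_{JJ},\ s_{II}=O(\varepsilon^2),\qquad\langle x_{BB},s_{BB}\rangle=O(\varepsilon^{5/2}). \tag{5}$$

*Proof.* (i) By (T3) we may assume that the first component is $e_I$. Write the second as $w^*w$, with $w$ as in (T3), and let $J$ be the set of its nonzero rows. By (2), $we_I=0$, so $I\cap J=\emptyset$. The element $g=w+e-e_J$ of $\mathcal T_{++}$ satisfies $ge_I=e_I$ and $e_Jg=w$. Thus $g^{-1}$ has the required property.

(ii) The first three claims follow from (2) and nonexpansiveness. For every set $L$ of indices, $\|e_Lv\|^2=\langle x,e_L\rangle$ and $\|we_L\|^2=\langle e_L,s\rangle$. Also,
$$\langle x,e_J\rangle+\langle e_I,s\rangle=-\langle x-e_I,s-e_J\rangle\le\varepsilon^2 .$$
This gives (4) and the first two estimates of (5). The nonnegative function $t\mapsto\langle Q_{e+te_B}x,s\rangle$ vanishes at $0$, and hence so does its derivative. That is,
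$$\langle x_{BB},s_{BB}\rangle+\langle x_{BI},s_{BI}\rangle+\langle x_{BJ},s_{BJ}\rangle=0,$$
which gives the last estimate. □

By Propositions 2.2 and 2.3(i), upper estimates need only be proved at the points $\bar z=e_I-e_J$.

Our examples come from partial orders, as in [1]. Let $\preceq$ be a partial order, compatible with the order of the indices, such that no two incomparable elements have both a common upper bound and a common lower bound. Take the real matrices that vanish at incomparable pairs. Multiply them as usual, and then replace the entries at incomparable pairs by zero.

This is a T-algebra. Only the axiom $t(uu^*)=(tu)u^*$ needs comment. A discrepancy in position $(l,k)$ would require some $m\preceq l$ that is incomparable with $k$ and has a common lower bound with $k$. Since $l$ and $k$ are comparable, this forces $k\preceq l$, which is excluded.

The order $1\prec2,\ 1\prec3$ gives the five-dimensional *Vinberg cone*
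$$K_V=\left\{x:\begin{pmatrix}x_{11}&x_{l1}\\x_{l1}&x_{ll}\end{pmatrix}\succeq0,\ \ l=2,3\right\}.$$
Its dual consists of the positive semidefinite $3\times3$ matrices with $s_{32}=0$.

## 3. Differential properties of Euclidean projection onto homogeneous cones

**Theorem 3.1.** *Let $K$ be a homogeneous cone in a Euclidean space with any inner product. The following are equivalent.*

(i) *$K$ is symmetric.*

(ii) *$\Pi_K$ is strongly semismooth.*

(iii) *$\Pi_K$ is $\gamma$-order semismooth for some $\gamma>1/3$.*

(iv) *$R(z;th)=o(t^{4/3})$ as $t\downarrow0$, for all $z$ and $h$.*

We first show that (iv) fails for the Vinberg cone.

**Lemma 3.1.** *Use the coordinates $(x_{11},x_{22},x_{33},x_{21},x_{31})$, and let $\bar z=(-1,1,0,0,0)$ and $h=(0,0,0,2,1)$. Then*
$$\Pi_{K_V}(\bar z+th)=(0,1,t^{4/3},t,0)+O(t^{5/3})\qquad(t\downarrow0).$$

*Proof.* Put $\alpha=\sqrt{1-t^{2/3}}$ and
$$v=\begin{pmatrix}t&0&0\\1&0&0\\t^{2/3}&0&0\end{pmatrix},\qquad w=\begin{pmatrix}0&0&0\\ \alpha&-\alpha t&0\\t^{1/3}&0&-t^{2/3}\end{pmatrix}.$$
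Then $wv=0$, so
$$x=vv^*=(t^2,1,t^{4/3},t,t^{5/3}),\qquad s=w^*w=(1,\alpha^2t^2,t^{4/3},-\alpha^2t,-t)$$
form a point of $\mathcal C(K_V)$. Since $x-s=\bar z+th+O(t^{5/3})$, the claim follows from nonexpansiveness. □

*Proof of Theorem 3.1.* The implication (i)⇒(ii) is the theorem of Sun and Sun [10] for the Jordan inner product, combined with Proposition 2.2. The implication (ii)⇒(iii) is trivial, and (iii)⇒(iv) is Proposition 2.1(ii).

Assume (iv), and put $n_{lk}=\dim\mathcal A_{lk}$. We claim that for $k<m<l$,
$$n_{mk}>0\ \Rightarrow\ n_{lk}=n_{lm},\qquad\quad n_{lm}>0\ \Rightarrow\ n_{lk}=n_{mk}. \tag{6}$$

Let $b\in\mathcal A_{mk}$ be a unit vector. By (3), the subspace $\mathcal A_{lm}b$ of $\mathcal A_{lk}$ has dimension $n_{lm}$. Suppose $n_{lk}>n_{lm}$, and choose a unit vector $c\in\mathcal A_{lk}$ orthogonal to this subspace. Then
$$cb^*=bc^*=0,\qquad bb^*=e_m,\qquad cc^*=e_l,\qquad b^*b=c^*c=e_k .$$
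Hence $e_k,e_m,e_l,b,b^*,c,c^*$ span a copy of the T-algebra of $K_V$.

This embedding is isometric, commutes with $*$, and preserves triangularity. By (T1) it sends $K_V$ into $K$ and $K_V^\sharp$ into $K^\sharp$. It therefore sends $\mathcal C(K_V)$ into $\mathcal C(K)$, which means that $\Pi_K$ extends $\Pi_{K_V}$. Lemma 3.1 now contradicts (iv). This proves the first implication in (6). The second is the first applied to $K^\sharp$, which also satisfies (iv).

By (6), if two of the numbers $n_{mk},n_{lk},n_{lm}$ are positive, then all three are equal. So the relation $n_{lk}>0$ is an equivalence relation, and the off-diagonal dimensions are constant within each class. The cone $K$ is the product of the cones of these classes. Each factor is self-dual by Vinberg's criterion [12], for which a short proof is given in Proposition A.1. Thus (i) holds. □

The same obstruction applies to sparsity patterns, whether or not the cone is homogeneous.

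**Corollary 3.1.** *Let $S_+(G)$ be the cone of positive semidefinite matrices whose off-diagonal entries vanish outside the edges of a graph $G$. If every component of $G$ is complete, the projection onto $S_+(G)$ is strongly semismooth. Otherwise it is not $\gamma$-order semismooth for any $\gamma>1/3$.*

*Proof.* In the first case the cone is symmetric. In the second, $G$ has an induced path on three vertices. Padding with zeros sends $K_V^\sharp$ into $S_+(G)$ and $K_V$ into its dual, so Lemma 3.1 applies as above. □

**Theorem 3.2.** *For every homogeneous cone $K$, every inner product and every point $\bar z$,*
$$\Pi_K(\bar z+h)=\Pi_K(\bar z)+\Pi_K'(\bar z;h)+O(\|h\|^{5/4})\qquad(h\to0).$$
*There is a homogeneous cone of dimension $7$ for which $O$ cannot be replaced by $o$.*

*Proof.* We may take $\bar z=e_I-e_J$. Let $(x,s)\in\mathcal C(K)$ satisfy $x-s=\bar z+h$, and put $\varepsilon=\|h\|$ and $\lambda=\frac12$. Define
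$$x'=\sum_{\pm}\frac{1\pm\sqrt\lambda}{2}\,Q_{g_\pm}x\ \in K,\qquad g_\pm=e_I\pm\sqrt\lambda\,e_B+\lambda e_J .$$
Define $s'\in K^\sharp$ from $s$ in the same way, using $Q^\top_{g_\pm}$ with $I$ and $J$ interchanged. These operations multiply the blocks, and their transposes, by the following factors.

| | $II$ | $IB$ | $IJ$ | $BB$ | $BJ$ | $JJ$ |
|---|---|---|---|---|---|---|
| $x\mapsto x'$ | $1$ | $\lambda$ | $\lambda$ | $\lambda$ | $\lambda^2$ | $\lambda^2$ |
| $s\mapsto s'$ | $\lambda^2$ | $\lambda^2$ | $\lambda$ | $\lambda$ | $\lambda$ | $1$ |

Since $\langle x,s\rangle=0$, the estimates (5) give
$$\langle x',s'\rangle=2(\lambda^3-\lambda^2)\big(\langle x_{IB},s_{IB}\rangle+\langle x_{BJ},s_{BJ}\rangle\big)=O(\varepsilon^{5/2}).$$
They also give
$$\begin{aligned}x'&=e_I+\lambda(x-e_I)+(1-\lambda)(x_{II}-e_I)+O(\varepsilon^{3/2}),\\ s'&=e_J+\lambda(s-e_J)+(1-\lambda)(s_{JJ}-e_J)+O(\varepsilon^{3/2}).\end{aligned}$$

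Choose $a\in e_I\mathcal Te_I+e_J\mathcal Te_J$ with
$$a+a^*=(1-\lambda)(e_I-x_{II}+s_{JJ}-e_J),$$
so that $a=O(\varepsilon)$. Put $x''=Q_{e+a}x'$ and $s''=Q_{e+a}^{-\top}s'$. This preserves the cones and the inner product of the pair. Up to $O(\varepsilon^2)$, it cancels the terms with the factor $1-\lambda$ above. Proposition 2.1(i), applied to $(x'',s'')$, now yields
$$\Pi(\bar z+\tfrac12h)-e_I=\tfrac12\big(\Pi(\bar z+h)-e_I\big)+O(\|h\|^{5/4}).$$
Hence consecutive terms of the sequence $2^m(\Pi(\bar z+2^{-m}h)-e_I)$ differ by $O(2^{-m/4}\|h\|^{5/4})$. Summing over $m\ge0$ proves the expansion.

For sharpness, take the order $1\prec3,\ 2\prec3,\ 2\prec4$ and the point $\bar z=e_3-e_1$, so that $B=\{2,4\}$. Put $\alpha=\sqrt{1-t^{1/2}}$ and
$$v=\begin{pmatrix}t&0&0&0\\0&t^{3/4}&0&0\\ \alpha&t^{1/4}&0&0\\0&t^{1/2}&0&0\end{pmatrix},\qquad w=\begin{pmatrix}0&0&0&0\\0&0&0&0\\1&t^{1/2}/\alpha&-t/\alpha&0\\0&t^{1/2}&0&-t^{3/4}\end{pmatrix}.$$
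Then $wv=0$. For $x=vv^*$ and $s=w^*w$, whose entries at incomparable pairs are zero by definition, we have $h:=x-s-\bar z=O(t)$ and
$$x_{BB}=\begin{pmatrix}t^{3/2}&t^{5/4}\\t^{5/4}&t\end{pmatrix},\qquad s_{BB}=\begin{pmatrix}t+t/\alpha^2&-t^{5/4}\\-t^{5/4}&t^{3/2}\end{pmatrix}.$$
The lower left entry of $x_{BB}s_{BB}$ is $t^{9/4}/\alpha^2$.

Let $X$ and $S$ be the $BB$ blocks of $\Pi'(\bar z;h)$ and $\Pi'(\bar z;h)-h$. They are positive semidefinite, being limits of positive semidefinite difference quotients. They are orthogonal by the last estimate in (5). Hence $XS=0$. They are $O(t)$ and lie within $R(\bar z;h)$ of $x_{BB}$ and $s_{BB}$. Therefore $t^{9/4}=O(t\,R(\bar z;h))$, and $R(\bar z;h)$ is not $o(\|h\|^{5/4})$. □

Unlike the remainder $R$, the left side of (1) involves the Jacobian at nearby points. For it, no exponent serves all homogeneous cones.

**Theorem 3.3.** (i) *The projection onto a homogeneous cone of dimension $n$ is $\frac1{8n}$-order semismooth.*

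(ii) *The projection onto $K_V$ is $\frac13$-order semismooth. Thus the threshold in Theorem 3.1 is sharp.*

(iii) *For each $k\ge1$ there is a homogeneous cone of rank $3k+2$ and dimension at most $11k^2$ whose projection is not $\gamma$-order semismooth for any $\gamma>\frac1{2k}$.*

We prepare parts (i) and (ii) with a lemma. Fix $\bar z=e_I-e_J$ and $z\in D_\Pi$ with $\varepsilon=\|z-\bar z\|>0$ small. Write $z=x-s$ as in Proposition 2.3(ii), and let $V=\mathbf J\Pi(z)$. Define the seminorm
$$N(\xi,\sigma)=\|(\mathrm{Id}-V)\xi+V\sigma\|\le\|\xi\|+\|\sigma\|.$$
The left side of (1) has norm $N(x-e_I,s-e_J)$. Put
$$\mathcal E=\{a+a^*:a\in e_{I\cup B}\mathcal Te_I\},\qquad\mathcal F=\{a+a^*:a\in e_J\mathcal Te_{J\cup B}\},$$
$$\xi_0=\sum_{i\in I,\ b\in B,\ b<i}(x_{ib}+x_{bi}),\qquad\sigma_0=\sum_{b\in B,\ j\in J,\ j<b}(s_{bj}+s_{jb}).$$
For $\dot v,\dot w\in\mathcal T$, write $\dot x=\dot vv^*+v\dot v^*$ and $\dot s=\dot w^*w+w^*\dot w$.

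**Lemma 3.2.** (a) *$N(\dot x,\dot s)\le\|\dot wv+w\dot v\|$ for all $\dot v,\dot w\in\mathcal T$.*

(b) *$N(\xi,\sigma)=O(\varepsilon)(\|\xi\|+\|\sigma\|)$ for $\xi\in\mathcal E$ and $\sigma\in\mathcal F$.*

(c) *$N(x-e_I,s-e_J)\le\frac12N(\xi_0,0)+\frac12N(0,\sigma_0)+O(\varepsilon^{3/2})$.*

*Proof.* (a) Apply Proposition 2.1(i) and (2) to the factors $v+t\dot v$ and $w+t\dot w$. Take square roots, divide by $t$, and let $t\downarrow0$.

(b) For $a\in\mathcal T$ take $\dot v=av$ and $\dot w=-wa$. Then $N(\dot x,\dot s)=0$ by (a). By (T2), $\dot x$ is bilinear in $(a,x)$ and $\dot s$ is bilinear in $(a,s)$. Hence
$$\dot x=ae_I+e_Ia^*+O(\varepsilon\|a\|),\qquad\dot s=-e_Ja-a^*e_J+O(\varepsilon\|a\|).$$
For $a\in e_{I\cup B}\mathcal Te_I$ the main terms are $(a+a^*,0)$. For $a\in e_J\mathcal Te_{J\cup B}$ they are $(0,-a-a^*)$.

(c) Take $\dot v=dv$ and $\dot w=w(e-d)$, where $d=\frac12e_B+e_J$. Then $\dot wv+w\dot v=wv=0$, so $N(\dot x,\dot s)=0$. The blocks $II,IB,IJ,BB,BJ,JJ$ of $\dot x$ are those of $x$ multiplied by $0,\frac12,1,1,\frac32,2$. By (5),
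$$x-e_I-\dot x=\tfrac12\xi_0+\xi+O(\varepsilon^{3/2})$$
with $\xi\in\mathcal E$ and $\xi=O(\varepsilon)$. Likewise $s-e_J-\dot s=\frac12\sigma_0+\sigma+O(\varepsilon^{3/2})$ with $\sigma\in\mathcal F$ and $\sigma=O(\varepsilon)$. Now apply (b). □

*Proof of Theorem 3.3.* **(i)** Put $\rho=\varepsilon^{1/(8n)}$. Passing to $K^\sharp$ interchanges the roles of $\xi_0$ and $\sigma_0$. By Lemma 3.2(c), it therefore suffices to prove $N(\xi_0,0)=O(\rho\varepsilon)$. Let $p=e_Iv$ and $q=e_Bv$.

*Step 1: a regularized factorization.* For $\mu>0$, write $x_{BB}+\mu e_B=gg^*$ in the T-algebra $e_B\mathcal Ae_B$, with $g$ triangular and of positive diagonal. Let $g^{-1}$ denote the inverse in that algebra. By (2),
$$\|tg\|^2=\|tq\|^2+\mu\|t\|^2\qquad(t\in\mathcal Te_B). \tag{7}$$
For $b\in B$, the row $t_b=e_bg^{-1}$ thus satisfies $\|t_bq\|^2+\mu\|t_b\|^2=1$.

Let $\delta_b(\mu)$ be the minimum of (7) over $t\in e_b\mathcal Te_B$ with $t_{bb}=e_b$. For such $t$ we have $(tg)_{bb}=g_{bb}$. So the minimum is $\|g_{bb}\|^2$, and it is attained only at $t=g_{bb}t_b$. Differentiating the minimum in $\mu$ gives $\delta_b'(\mu)=\delta_b(\mu)\|t_b\|^2$.

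On the other hand, $\delta_b$ is a Schur complement. Let $\lambda_m$ be the eigenvalues of the quadratic form $\|tq\|^2$ on $e_b\mathcal Te_B$, and let $\lambda'_m$ be its eigenvalues on the hyperplane $t_{bb}=0$. Then $\delta_b(\mu)=\prod(\mu+\lambda_m)/\prod(\mu+\lambda_m')$, whence
$$\mu\|t_b\|^2=\sum_m\frac{\mu}{\mu+\lambda_m}-\sum_m\frac{\mu}{\mu+\lambda'_m}. \tag{8}$$

*Step 2: the choice of $\mu$.* Since $\dim\mathcal T=n$, there are fewer than $2n$ such eigenvalues in total over all $b$. Hence one of the intervals $(\varepsilon\rho^{4j+4},\varepsilon\rho^{4j})$, $0\le j<2n$, contains none of them. Fix $\mu=\varepsilon\rho^{4j+2}$ for this $j$. Then $\varepsilon^2\le\mu\le\varepsilon$, so $g=O(\varepsilon^{1/2})$.

Each fraction in (8) is now within $\rho^2$ of $0$ or $1$. So $\mu\|t_b\|^2\in[0,1]$ is within $2n\rho^2$ of $0$ or $1$. This gives a partition $B=B_0\cup B_1$ with
$$e_{B_0}g^{-1}q=O(\rho),\qquad e_{B_1}g^{-1}=O(\rho\mu^{-1/2}).$$

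*Step 3: a variation that produces $\xi_0$.* Put $\dot q=ge_{B_0}g^{-1}q=O(\rho\varepsilon^{1/2})$. For $t\in e_I\mathcal Te_B$ we have $t(q-\dot q)=t'q$, where $t'=tge_{B_1}g^{-1}$. Since $pq^*=x_{IB}=O(\varepsilon)$,
$$\langle p,t(q-\dot q)\rangle=\langle x_{IB},t'\rangle=O(\varepsilon\rho\mu^{-1/2})\,\|tg\|.$$
By (7) and the Riesz representation theorem, there are $\dot p\in e_I\mathcal T$ and $f\in e_I\mathcal Te_B$ such that
$$\langle p,t(q-\dot q)\rangle=\langle\dot p,tq\rangle+\langle f,t\rangle\qquad(t\in e_I\mathcal Te_B), \tag{9}$$
with $\dot p=O(\varepsilon\rho\mu^{-1/2})=O(\rho)$ and $f=O(\rho\varepsilon)$.

Take $\dot v=\dot p+\dot q$ and $\dot w=0$. Then $\dot x_{IB}=\dot pq^*+p\dot q^*$, so (9) says that $\dot x_{ib}=x_{ib}+O(\rho\varepsilon)$ for $i\in I$, $b\in B$, $b<i$. By (4), the blocks $IJ,BB,BJ,JJ$ of $\dot x$ are $O(\rho\varepsilon)$. Therefore
$$\dot x=\xi_0+\xi+O(\rho\varepsilon)$$
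with $\xi\in\mathcal E$ and $\xi=O(\rho)$. Also $w\dot v=O(\rho\varepsilon)$ by (4). Parts (a) and (b) of Lemma 3.2 give $N(\xi_0,0)=O(\rho\varepsilon)$.

**(ii)** We estimate the two terms in Lemma 3.2(c).

*The term $\xi_0$.* It vanishes unless $1\in B$, in which case it consists of the entries $x_{i1},x_{1i}$ with $i\in I$.

Suppose that $x_{11}x_{ii}>x_{i1}^2$ for all $i\in I$. Then $x+t\xi_0\in K_V$ for small $|t|$. This forces $\langle\xi_0,s\rangle=0$, so $\Pi(z+t\xi_0)=x+t\xi_0$ and $N(\xi_0,0)=0$.

Otherwise $x_{11}x_{ii}=x_{i1}^2$ for some $i\in I$, and so $x_{11}=O(\varepsilon^2)$. Take $\dot v=e_1v=O(\varepsilon)$ and $\dot w=0$. By (4), $\dot x=\xi_0+O(\varepsilon^{3/2})$ and $w\dot v=O(\varepsilon^{3/2})$. Hence $N(\xi_0,0)=O(\varepsilon^{3/2})$.

*The term $\sigma_0$.* It vanishes unless $1\in J$. Fix $b\in B$, and let $\alpha=w_{bb}$ and $\beta=w_{b1}$, regarded as real numbers. Then $\alpha\beta=s_{b1}=O(\varepsilon)$. Row $b$ of $wv=0$ shows that
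$$m:=|\alpha|\,\|e_bv\|=|\beta|\,\|e_1v\|=O\big(\min\{|\alpha|\varepsilon^{1/2},\,|\beta|\varepsilon\}\big).$$
For $\theta\in[0,1]$, let $\dot v=0$, and let $\dot w$ have only the two entries $\dot w_{bb}=\theta\alpha$ and $\dot w_{b1}=(1-\theta)\beta$. Then
$$\dot s=s_{b1}+s_{1b}+2\theta\alpha^2e_b+2(1-\theta)\beta^2e_1,\qquad\|\dot wv\|=|2\theta-1|\,m .$$
Since $e_1\in\mathcal F$, Lemma 3.2 gives
$$N(0,s_{b1}+s_{1b})=O\big(|2\theta-1|\,m+\theta\alpha^2+(1-\theta)\varepsilon\beta^2\big).$$
We choose $\theta$ according to the size of $\beta$.

- If $|\beta|\le\varepsilon^{1/3}$, take $\theta=0$.
- If $\varepsilon^{1/3}<|\beta|\le\varepsilon^{1/6}$, then $\alpha=O(\varepsilon^{2/3})$. Take $\theta=\frac12$.
- If $|\beta|>\varepsilon^{1/6}$, then $\alpha=O(\varepsilon^{5/6})$. Take $\theta=1$.

In each case the bound is $O(\varepsilon^{4/3})$, which proves (ii).

**(iii)** Take a chain $0\prec1\prec\dots\prec k$. Attach one maximal element $\ell_0$ directly above $0$, and two maximal elements $\ell_j^\pm$ directly above each $j=1,\dots,k$. Let $I$ be the set of these $2k+1$ elements. The resulting cone $K$ has rank $3k+2$ and dimension $(3k^2+13k+6)/2\le11k^2$.

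The lower bounds of each element form a chain, so $w^*w$ is the ordinary matrix product $w^\top w$. Consequently, $K$ contains every matrix obtained from a positive semidefinite one by replacing the entries at incomparable pairs by zero.

Let $u_0,\dots,u_k$ be the standard basis vectors indexed by the chain. For small $\rho>0$, put
$$\varepsilon=\rho^{2k},\qquad y=\sum_{j=0}^k\rho^{k-j}u_j,\qquad Y=\varepsilon(yy^\top+\varepsilon\,\mathrm{Id}),$$
$$c_{\ell_0}=u_0,\qquad c_{\ell_j^\pm}=(u_{j-1}-\rho u_j)\pm\rho^{2j-1}(u_{j-1}+\rho u_j).$$
Then $y^\top c_{\ell_0}=\rho^k$ and $y^\top c_{\ell_j^\pm}=\pm2\rho^{k+j}$. It follows that $\nu_\ell:=(c_\ell^\top Yc_\ell)^{1/2}$ is comparable to $\varepsilon$, and that $(Yc_\ell)_a=O(\varepsilon^2)$ whenever $a\prec\ell$.

Choose vectors $f_0,\dots,f_k$ with Gram matrix $Y$. For $\ell\in I$, let $f_\ell=\nu_\ell^{-1}\sum_a(c_\ell)_af_a$, which is a unit vector. Let $x\in K$ be the Gram matrix of all these vectors, with the entries at incomparable pairs replaced by zero. The estimates above give $x=e_I+O(\varepsilon)$.

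Let $u_\ell$ be the basis vector indexed by $\ell$. The matrix
$$s_\ell=(c_\ell-\nu_\ell u_\ell)(c_\ell-\nu_\ell u_\ell)^\top$$
belongs to $K^\sharp$ and is orthogonal to $x$. Consider
$$\sigma=s_{\ell_0}-\frac1{4\rho}\sum_{j=1}^k\big(s_{\ell_j^+}-s_{\ell_j^-}\big).$$
With $M_j=\rho^{2j}u_ju_j^\top$, the chain block of $s_{\ell_0}$ is $M_0$, and that of $s_{\ell_j^+}-s_{\ell_j^-}$ is $4\rho(M_{j-1}-M_j)$. So the chain block of $\sigma$ telescopes to $M_k=\varepsilon u_ku_k^\top$. All other entries of $\sigma$ are $O(\varepsilon/\rho)$. Since $\langle e_I,s_\ell\rangle=c_\ell^\top Yc_\ell$, we obtain
$$\|\sigma\|=O(\varepsilon/\rho),\qquad\langle e_I,\sigma\rangle=\langle Y,M_k\rangle\ge\varepsilon^2 .$$

Write $\sigma=s^+-s^-$, where $s^\pm$ are nonnegative combinations of the $s_\ell$. For small $\tau>0$, both points $(x,\tau s^\pm)$ lie in $\mathcal C(K)$ within $O(\varepsilon)$ of $(e_I,0)$. For the base point $(e_I,0)$, the difference quotient of $\phi$ between them is $\langle e_I,\sigma\rangle/\|\sigma\|$. This is at least a constant multiple of $\varepsilon\rho=\varepsilon^{1+1/(2k)}$. Proposition 2.1(iii) completes the proof. □

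## 4. Conclusion

For a homogeneous cone, strong semismoothness of the projection is equivalent to self-duality under some inner product. In the nonsymmetric case, the best exponent of the first order remainder lies between $5/4$ and $4/3$, and both values occur.

Taking products with orthants in Theorem 3.3(iii), the worst order of semismoothness among homogeneous cones of dimension $n$ lies between $1/(8n)$ and $O(n^{-1/2})$. We have not determined its exact rate.

## References

[1] S. A. Andersson and G. G. Wojnar. Wishart distributions on homogeneous cones. *J. Theoret. Probab.*, 17:781–818, 2004.

[2] J. Bolte, A. Daniilidis, and A. Lewis. Tame functions are semismooth. *Math. Program.*, 117:5–19, 2009.

[3] R. Chen, J. Ma, and D. Sun. On the $p$-order semismoothness of the metric projection onto slices of the positive semidefinite cone. arXiv:2509.03977, 2025.

[4] C. B. Chua. A T-algebraic approach to primal-dual interior-point algorithms. *SIAM J. Optim.*, 20:503–523, 2009.

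[5] J. Gouveia, M. Ito, and B. F. Lourenço. Faces of homogeneous cones and applications to homogeneous chordality. arXiv:2501.09581, 2025.

[6] L. T. K. Hien. Differential properties of Euclidean projection onto power cone. *Math. Meth. Oper. Res.*, 82:265–284, 2015.

[7] H. Ishi. Positive Riesz distributions on homogeneous cones. *J. Math. Soc. Japan*, 52:161–186, 2000.

[8] L. Kong, L. Tunçel, and N. Xiu. Homogeneous cone complementarity problems and $P$ properties. arXiv:0904.1827, 2009.

[9] L. Qi and J. Sun. A nonsmooth version of Newton's method. *Math. Program.*, 58:353–367, 1993.

[10] D. Sun and J. Sun. Löwner's operator and spectral functions in Euclidean Jordan algebras. *Math. Oper. Res.*, 33:421–445, 2008.

[11] E. B. Vinberg. The theory of convex homogeneous cones. *Trans. Moscow Math. Soc.*, 12:340–403, 1963.

[12] E. B. Vinberg. The structure of the group of automorphisms of a homogeneous convex cone. *Trans. Moscow Math. Soc.*, 13:63–93, 1965.

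## Appendix A

**Proposition A.1** (Vinberg [12])**.** *If the spaces $\mathcal A_{lk}$, $l\ne k$, all have the same positive dimension, then $K=K^\sharp$.*

*Proof.* The hypothesis is unchanged when the indices are reversed, so it suffices to show $K\subseteq K^\sharp$. We have $vv^*=\sum_m(ve_m)(ve_m)^*$. By continuity and scaling, it is enough to prove $cc^*\in K^\sharp$ for a column $c=\sum_{k\ge m}c_k$ with $0\ne c_k\in\mathcal A_{km}$ and $\|c_r\|=1$.

By (3), the map $a\mapsto ac_k$ from $\mathcal A_{rk}$ to $\mathcal A_{rm}$ multiplies norms by $\|c_k\|$. Its range contains $c_r$. This is clear for $k=r$, and for $k<r$ the map is onto because the dimensions agree. Choose $w_k\in\mathcal A_{rk}$ with $w_kc_k=\|c_k\|^2c_r$. Then $\|w_k\|=\|c_k\|$.

For $m\le k\le l$ and $a\in\mathcal A_{lk}$, the polarized form of (3) and associativity give
$$\begin{aligned}\langle w_l^*w_k,a\rangle&=\langle w_k,w_la\rangle=\|c_k\|^{-2}\langle w_kc_k,w_lac_k\rangle=\langle c_r,w_lac_k\rangle\\&=\|c_l\|^{-2}\langle w_lc_l,w_lac_k\rangle=\langle c_l,ac_k\rangle=\langle c_lc_k^*,a\rangle .\end{aligned}$$
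Hence $cc^*=w^*w$ for $w=\sum_kw_k\in\mathcal T$. □
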